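\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Epair}{\mathcal{E}_{\mathrm{pair}}}
\newcommand{\Emaj}{\mathcal{E}_{\mathrm{maj}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}

\title{Axioms That Forbid, Permit, and Force\\ Resistance to Electoral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An election system resists a type of control if it is NP-hard to decide
whether the election's organizer can reach a goal by that kind of structural
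change. Hemaspaandra, Hemaspaandra, and Rothe showed that one system can
resist all the standard types, but their system chooses its rule by reading
the candidates' names. Menton later asked whether reasonable axioms rule out
full resistance, in the manner of Arrow's Theorem.

We answer this question for every combination of thirteen social choice
axioms. Assume $\p\neq\np$, and consider polynomial-time systems that always
elect someone and ignore the names of voters and candidates. A set of these
axioms is compatible with resistance to all twenty-two standard types exactly
when it avoids three obstructions: the Condorcet criterion, reinforcement, and
a majority axiom combined with dependence on pairwise margins alone. Two
artificial systems witness all the compatible cases. We also prove that axioms
can force resistance. Every neutral, positively responsive system that always
elects someone, and that compares two candidates using only their own pairwise
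margins, resists all eleven constructive types. All our results hold in both
the unique-winner and the nonunique-winner model.
\end{abstract}

\section{Introduction}\label{s:intro}

An election turns the preferences of many voters into one collective choice.
The voters may be citizens, committee members, or software agents, and in each
case someone must decide which election system to use. Two traditions offer
advice. Social choice theory asks which axioms a system satisfies, and since
Arrow~\cite{arrow} it has known that attractive axioms can conflict. The
computational tradition asks how hard a system is to attack. In particular,
Bartholdi, Tovey, and Trick~\cite{btt} studied \emph{control}, in which a chair
adds, deletes, or partitions voters or candidates so as to make a chosen
candidate win. Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr07} added the
destructive versions, in which the chair wants that candidate not to win.
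Eleven constructive and eleven destructive types are now standard. A system
\emph{resists} a type if control of that type is possible but NP-hard.

Can the two traditions be satisfied at once? Hemaspaandra, Hemaspaandra, and
Rothe~\cite{hybrid} raised the possibility of an Arrow-like theorem saying that
no system with easily computed winners resists everything, and refuted it with
their hybrid elections. But the statement they refuted has no axioms among its
hypotheses, and their hybrid gives up a basic one: renaming the candidates can
change the outcome. Later work found natural systems with twenty of the
twenty-two resistances, namely fallback voting~\cite{efrs} and normalized range
voting~\cite{menton}. Menton~\cite{menton} then suggested that full resistance
might conflict with being a reasonable system, and asked for a set of
conditions that provably excludes it. We study the general form of this
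question.
\begin{quote}
Which sets of axioms can an election system satisfy while resisting every
standard type of control?
\end{quote}

Theorem~\ref{t:main} gives the answer for all subsets of a list of thirteen
axioms. It assumes $\p\neq\np$ and concerns polynomial-time systems that always
elect someone and ignore all names. There are exactly three obstructions. The
first is the Condorcet criterion. The second is reinforcement, the axiom behind
scoring rules. So the defining principles of the two classical schools of
voting each exclude full resistance. The third obstruction is joint: a fully
resistant system may respect majorities, and it may depend only on pairwise
margins, but it may not do both. Every set that avoids these obstructions is
satisfied by a fully resistant system. For example, one such system is Pareto
efficient, positively responsive, homogeneous, and reversal symmetric, never
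elects a Condorcet loser, and respects mutual majorities.

Half of the possibility direction comes from our second main result
(Theorem~\ref{t:force}), which says that constructive resistance can be
unavoidable. Arrow's independence condition lets the comparison of two
candidates depend only on the contest between them. Suppose we instead let it
depend on the margins of all contests in which either of them takes part. We
prove that \emph{every} system that has this property, always elects someone,
and satisfies May's~\cite{may} neutrality and positive responsiveness resists
all eleven constructive types. A weaker form of responsiveness is enough. The
theorem covers the systems of Borda, Black, and Copeland, infinitely many
others, and every way of breaking their ties.

Several lines of earlier work are close to ours. Full constructive resistance
was proved for Copeland elections by Faliszewski et al.~\cite{llull}, and the
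constructive cases of Borda elections were completed by Neveling and
Rothe~\cite{borda}. Theorem~\ref{t:force} derives both from the same axioms.
Results for whole classes of systems include the dichotomy for adding voters
under pure scoring rules~\cite{hhs} and results on weighted voter
control~\cite{weighted}. Chavrimootoo et al.~\cite{axtools} use axioms to show
that control problems differ as sets, which is a different matter from their
complexity. Our arguments for the obstructions are short, and not all of them
are new. The Condorcet argument is in substance known from the work of Menton
and Singh~\cite{schulze} and of Hemaspaandra, Hemaspaandra, and
Menton~\cite{search}, and the reinforcement argument combines Young's
theorem~\cite{young} with the usual greedy algorithm. Most of our work goes
into showing that the list contains no other obstruction. There we borrow the
idea of placing hardness in a tie-breaking rule, which Obraztsova, Elkind, and
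Hazon~\cite{ties} used for manipulation. We also use caterpillar
group-separable votes, whose value in hardness proofs was shown by Faliszewski,
Karpov, and Obraztsova~\cite{fko}.

Section~\ref{s:defs} defines the axioms, our two election systems, and the
control problems. Section~\ref{s:results} treats in turn the axioms that
forbid, force, and permit resistance. Appendix~\ref{a:defer} contains one
deferred proof.

\section{Elections, Axioms, and Control: Definitions and Discussion}
\label{s:defs}

\subsection{Elections}

An \emph{election} $(C,V)$ consists of a finite candidate set $C$ and a list
$V$ of votes, each a linear order of $C$. Votes are input one by one. For
$C'\subseteq C$, the election $(C',V)$ uses the votes restricted to $C'$. An
\emph{election system} maps each election to a subset of its candidates, the
\emph{winners}.

A system is \emph{voiced} if it has a winner whenever $C\neq\emptyset$. It is
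\emph{anonymous} if the order of the list $V$ is irrelevant, and \emph{neutral}
if permuting $C$ permutes the winners accordingly. It is
\emph{candidate-anonymous}~\cite{hybrid} if the same holds for every one-to-one
renaming of the candidates; this implies neutrality. We call a system
\emph{admissible} if it is voiced, anonymous, and candidate-anonymous, and its
winners can be computed in polynomial time.

The \emph{margin} $w(a,b)$ is the number of voters preferring $a$ to $b$ minus
the number preferring $b$ to $a$. We say that $a$ \emph{beats} $b$ if
$w(a,b)>0$ and \emph{ties} $b$ if $w(a,b)=0$. The \emph{row} of $a$ consists of
the margins $w(a,x)$. A candidate is \emph{undefeated} if nobody beats it, a
\emph{Condorcet winner} if it beats everyone else, and a \emph{Condorcet loser}
if everyone else beats it. The \emph{Borda score} of $a$ is
$\beta(a)=\sum_{x\neq a}w(a,x)$. This is an increasing affine function of the
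usual Borda count, and the Borda scores sum to zero.

We often use McGarvey's construction~\cite{mcgarvey}. Take a vote with $x$
immediately above $y$, together with its reverse with $x$ and $y$ swapped back.
This pair of votes adds $2$ to $w(x,y)$ and affects no other contest. So every
antisymmetric matrix of even integers is the margin matrix of an election,
which can be built in time polynomial in the dimension and the magnitudes of
the entries.

A nonempty set $T\subseteq C$ is a \emph{majority set} if $T=C$ or if more than
half of the voters rank all of $T$ above all of $C-T$. Any two majorities share
a voter, so the majority sets are nested. We write $M(C,V)$ for the smallest
one. Each of its members beats each nonmember.

\subsection{The Axioms}\label{ss:axioms}

Our list consists of the following thirteen axioms. To \emph{promote} $a$ is to
swap it, in one vote, with the candidate immediately above it.
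\begin{enumerate}
\item \emph{Pareto.} If $V$ is nonempty and all voters prefer $b$ to $a$, then
$a$ does not win.
\item \emph{Monotonicity.} A winner who is promoted still wins.
\item \emph{Positive responsiveness.} A winner who is promoted becomes the
unique winner.
\item \emph{Homogeneity.} Replacing $V$ by $t\geq1$ copies of $V$ does not
change the winners.
\item \emph{Reversal symmetry.} If $\|C\|\geq2$, nobody is the unique winner
both before and after all votes are reversed.
\item \emph{Cancellation.} If all margins are zero, all candidates win.
\item \emph{Condorcet loser criterion.} If $\|C\|\geq2$, a Condorcet loser does
not win.
\item \emph{Majority.} A candidate ranked first by more than half of the voters
is the unique winner.
\item \emph{Mutual majority.} All winners belong to $M(C,V)$.
\item \emph{Pairwiseness.} Two elections over $C$ with the same margins have
the same winners, whatever their numbers of voters.
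\item \emph{Independence (of irrelevant contests).} Suppose two elections over
$C$ agree on the rows of $a$ and $b$. If $a$ wins the first and $b$ does not,
then $b$ does not win the second.
\item \emph{Condorcet criterion.} A Condorcet winner is the unique winner.
\item \emph{Reinforcement.} If $(C,V_1)$ and $(C,V_2)$ have a common winner,
then their common winners are exactly the winners when the two lists are
joined.
\end{enumerate}
Independence is Rubinstein's~\cite{rubinstein} independence condition for
tournaments, stated here for margins and in the winner-set form that
Hansson~\cite{hansson} gave to Arrow's condition. For voiced systems, mutual
majority implies majority, and independence implies pairwiseness.

We use two further properties that are not on the list. A system is
\emph{weakly responsive} if, whenever a winner $a$ is promoted past $x$,
candidate $a$ still wins, no new winner appears, and $a$ becomes the unique
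winner if the sign ($-$, $0$, or $+$) of $w(a,x)$ changes. Positive
responsiveness implies weak responsiveness. A system satisfies
\emph{participation} if a voter who joins an election ranks every winner of the
new election at least as high as every winner of the old one.

\subsection{Our Two Election Systems: Definition and Discussion}

Fix a standard encoding of Boolean formulas by binary strings that begin and
end with $1$. Suppose that a candidate $a$ is beaten by exactly one candidate,
with margin $\delta$. Let $N(a)$ be the set of positive integers $i$ such that
$w(a,x)=i\delta$ for some $x$. We read a string from $N(a)$ by letting bit
$j\geq1$ be $1$ exactly if $4j\in N(a)$, and stopping at the last $1$. We read
a truth assignment by letting variable $i\geq1$ be true exactly if
$4i+2\in N(a)$. Call $a$ \emph{marked} if the string encodes a formula and the
assignment satisfies it. Candidates with no defeat or several defeats are not
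marked.

\begin{definition}\label{d:systems}
A candidate's \emph{bonus} is $2$ if it is marked, $1$ if it is a Condorcet
winner, and $0$ otherwise. The system $\Epair$ elects the candidates $a\in C$
for which the pair $(\beta(a),\mathrm{bonus}(a))$ is lexicographically largest.
The system $\Emaj$ computes the same pairs, in the whole election, and elects
the members of $M(C,V)$ whose pair is largest within $M(C,V)$.
\end{definition}

So $\Epair$ is Borda's system with an unusual way of breaking ties. Both
systems are admissible: they use no names, and the bonus is easy to compute
because margins are at most $\|V\|$. A marked candidate beats someone by
$4\delta$. Hence, when $\|C\|\geq2$, a positive bonus implies a positive Borda
score.

\subsection{Types of Constructive and Destructive Control}

Each control problem has a distinguished candidate $p$. In the
\emph{unique-winner model}, the constructive goal is that $p$ be the unique
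winner. In the \emph{nonunique-winner model}, it is that $p$ be a winner. In
each model the destructive goal is the negation of the constructive one. The
question is whether the chair can reach the goal by an action of the given
kind~\cite{btt,hhr07,llull}.
\begin{description}
\item[Adding candidates (two types).] Given qualified candidates, including
$p$, and spoiler candidates, the chair adds some of the spoilers. In the
limited type, the input bounds how many.
\item[Deleting candidates.] The chair deletes at most a given number of
candidates other than $p$.
\item[Partition of candidates (two types).] The chair splits $C$ into $C_1$ and
$C_2$. The survivors of $(C_1,V)$ meet all of $C_2$ in a final round.
\item[Run-off partition of candidates (two types).] The chair splits $C$ into
$C_1$ and $C_2$. The survivors of $(C_1,V)$ and $(C_2,V)$ meet in a final
round.
\item[Adding voters.] The chair adds to the registered voters at most a given
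number of voters from a given list.
\item[Deleting voters.] The chair deletes at most a given number of voters.
\item[Partition of voters (two types).] The chair splits $V$ into $V_1$ and
$V_2$. The survivors of $(C,V_1)$ and $(C,V_2)$ meet in a final round.
\end{description}
Final rounds use all of $V$. Each partition problem has a type TP, in which all
winners of a subelection survive, and a type TE, in which only a unique winner
survives. This gives eleven constructive and eleven destructive types: the
twenty studied in~\cite{hybrid} and the two limited types of adding candidates.

A system is \emph{susceptible} to a type if, in some instance, the goal fails
without control and can be reached with it. As in~\cite{hybrid}, a system is
\emph{resistant} to a type if it is susceptible and the control problem is
NP-hard under polynomial-time many-one reductions. It is \emph{fully resistant}
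if it is resistant to all twenty-two types.

\subsection{Discussion of Some Concrete Objections}

One might object that nobody would adopt $\Epair$ or $\Emaj$. We agree. Like
the hybrid of~\cite{hybrid}, they are counterexamples. They show that an
impossibility theorem based on the axioms they satisfy cannot exist. The
objection does not apply to Theorem~\ref{t:force}, which covers systems in
actual use.

One might also object that any list of axioms is a choice. Ours omits
independence of clones. It also omits participation, for which we settle only
the sets that contain neither majority nor mutual majority
(Corollary~\ref{c:participation}). Finally, resistance is a worst-case notion,
and we make no claim about typical elections.

\section{Axioms and Resistance: Forbidding, Forcing, and Permitting}
\label{s:results}

Table~\ref{tab} summarizes this section, whose goal is the following
classification.

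\begin{theorem}\label{t:main}
Assume $\p\neq\np$, and fix either winner model. Let $\calA$ be a subset of the
thirteen axioms of Section~\ref{ss:axioms}. Some fully resistant admissible
system satisfies $\calA$ if and only if all of the following hold.
\begin{enumerate}
\item $\calA$ does not contain the Condorcet criterion.
\item $\calA$ does not contain reinforcement.
\item If $\calA$ contains majority or mutual majority, then it contains neither
pairwiseness nor independence.
\end{enumerate}
The ``if'' direction does not need the assumption $\p\neq\np$.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{||p{5.2cm}|p{6.3cm}|c||}
\hline\hline
Axioms & Effect on resistance & Theorem\\ \hline\hline
Condorcet criterion; or majority with pairwiseness &
Forbidden for destructive partition and run-off partition of candidates (TE) &
\ref{t:forbid}\\ \hline
Reinforcement & Forbidden for destructive adding and deleting of voters &
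\ref{t:forbid}\\ \hline
Weak responsiveness with independence &
Forced for all eleven constructive types & \ref{t:force}\\ \hline
Axioms 1--7, pairwiseness, independence, and participation &
Permitted for all twenty-two types at once & \ref{t:permit}\\ \hline
Axioms 1--7, majority, and mutual majority &
Permitted for all twenty-two types at once & \ref{t:permit}\\ \hline\hline
\end{tabular}
\caption{Results for admissible systems, in both winner models. The
``forbidden'' entries assume $\p\neq\np$.}\label{tab}
\end{table}

\subsection{Axioms That Forbid Resistance}

\begin{theorem}\label{t:forbid}
Let $\E$ be admissible. In both winner models the following hold.
\begin{enumerate}
\item If $\E$ satisfies the Condorcet criterion, then destructive control by
partition and by run-off partition of candidates in model TE are in $\p$.
\item If $\E$ satisfies majority and pairwiseness, then it satisfies the
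Condorcet criterion.
\item If $\E$ satisfies reinforcement, then destructive control by adding
voters and by deleting voters are in $\p$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, if $p$ is a Condorcet winner then it is the unique winner of every
round it enters, and control is impossible. Otherwise $w(d,p)\geq0$ for some
$d\neq p$. Let $C_1=\{p,d\}$. If $w(d,p)>0$, only $d$ wins $(C_1,V)$. If
$w(d,p)=0$, both win, since $\E$ is voiced, anonymous, and neutral. Either way
$p$ is eliminated. So control is possible exactly if $p$ is not a Condorcet
winner.

For part 2, let $p$ be a Condorcet winner of $(C,V)$, where $\|C\|\geq2$, and
let $\delta$ be its smallest margin. Start a new election with $\delta$ votes
that rank $p$ first. Its margins differ from those of $(C,V)$ by even numbers,
and no margin in the row of $p$ is too large. So we can reach the margins of
$(C,V)$ by adding McGarvey pairs that increase margins $w(x,y)$ with $y\neq p$.
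In each such pair we can put $p$ first in one of the two votes. Then $p$ is
first for a majority and wins the new election uniquely. By pairwiseness it
wins $(C,V)$ uniquely.

For part 3, fix $C$ and let $m=\|C\|\geq2$. Young~\cite{young} proved that a
voiced, anonymous, neutral system satisfying reinforcement is a composite
scoring rule. That is, there are $s_1,\ldots,s_m$ in some lexicographically
ordered space $\mathbb{R}^d$ such that a vote gives $s_i$ to its $i$th
candidate and the candidates with the largest total win. (With no voters, all
candidates win by neutrality.) These scores depend on $m$ and are not given to
us. So we first show how to compare $s_i-s_j$ with $s_{i'}-s_{j'}$, for
$i\neq j$ and $i'\neq j'$, using only the winner algorithm.

Fix candidates $a$ and $b$. Take one vote with $a,b$ in positions $i,j$ and one
with $a,b$ in positions $j',i'$. The total of $a$ minus that of $b$ is the
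difference of the two quantities. If $m=2$ this suffices. Otherwise, for
positions $t\neq t'$, form a block of $2(m-2)$ votes by putting $a,b$ in these
positions in both orders and rotating the other candidates through the other
positions. The block gives $a$ and $b$ the same total, which exceeds that of
every other candidate by
\[
\sum_{h\notin\{t,t'\}}(s_t+s_{t'}-2s_h).
\]
If $t,t'$ carry the two largest scores, this is at least
$\max_h s_h-\min_h s_h$. In that case, after two copies of the block are added
to our two votes, $a$ or $b$ is a winner. So we try all $t,t'$ until $a$ or $b$
wins. In any such trial, seeing which of the two win gives the comparison.

Now, for each $q\neq p$, sort the votes that may be added (or deleted) by how
much adding (or deleting) them helps $q$ relative to $p$, best first. Run the
winner algorithm on the result of using each prefix whose length is within the
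limit. If some action on $k$ votes brings $q$ level with $p$, or ahead of $p$,
then the prefix of length $k$ does at least as well. So this procedure decides
both problems in polynomial time.
\end{proof}

\subsection{Axioms That Force Resistance}

\begin{theorem}\label{t:force}
Every voiced, neutral, weakly responsive election system that satisfies
independence is resistant to all eleven constructive types of control, in both
winner models.
\end{theorem}

The theorem does not assume that winners are easy, or even possible, to
compute. Its axioms leave the outcomes of most elections undetermined. So we
identify candidates who must lose under all such systems, and then build
instances in which this knowledge decides the question, whatever the chair
does. Call an election \emph{simple} if all its margins lie in $\{-2,0,2\}$.

\begin{definition}\label{d:dom}
Candidate $b$ \emph{dominates} candidate $a\neq b$ if one of the following
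holds.
\begin{description}
\item[(D1)] $w(b,a)>0$, and $w(b,x)\geq w(a,x)$ for all $x\in C-\{a,b\}$.
\item[(D2)] The election is simple, and for some involution $\pi$ of
$C-\{a,b\}$ we have $w(b,a)\geq0$ and $w(b,\pi(x))\geq w(a,x)$ for all
$x\in C-\{a,b\}$, with at least one of these inequalities strict.
\item[(D3)] The election is simple, $b$ is undefeated, $b$ beats $a$, and $b$
beats all but at most one of the candidates that $a$ beats.
\end{description}
A system \emph{respects domination} if it is voiced and never elects a
dominated candidate.
\end{definition}

In each of the three cases, $w(b,a)\geq0$ and $\beta(b)>\beta(a)$. We will use
one special case often.
\begin{equation}\label{e:wins}
\parbox{0.82\textwidth}{In a simple election, an undefeated candidate $b$
dominates every candidate $a$ who wins fewer contests than $b$.}
\end{equation}
To see this, look at $C-\{a,b\}$. Of $a$ and $b$, the candidates beaten only by
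$b$ are at least as many as those beaten only by $a$. Let $\pi$ swap each of
the latter with a different one of the former. Since $b$ is undefeated, the
inequalities of (D2) hold, and one is strict because $\beta(b)>\beta(a)$.

\begin{lemma}\label{l:dom}
Every system satisfying the hypotheses of Theorem~\ref{t:force} respects
domination.
\end{lemma}

\begin{proof}
The system satisfies pairwiseness, so we may speak of the winners of a margin
matrix. We can increase any $w(a,x)$ by $2$ as follows: add a vote with $x$
immediately above $a$, add its reverse, and promote $a$ in the first of them.
So if we raise entries in the row of a winner by even amounts, it still wins,
and it wins uniquely if some sign changes. Now suppose that $b$ dominates $a$
in $w$ and that $a$ wins.

\emph{Case (D1).} Raise the row of $a$ to obtain $w'$ with $w'(a,b)=w(b,a)$ and
$w'(a,x)=w(b,x)$ for all other $x$. A sign changes, so $a$ is the unique winner
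of $w'$. Let $w''$ be $w$ with the roles of $a$ and $b$ exchanged. By
neutrality $b$ wins $w''$. But $w'$ arises from $w''$ by raising the row of
$b$, so $b$ wins $w'$, a contradiction.

\emph{Case (D2).} Raise the row of $a$ to obtain $w'$ with $w'(a,b)=0$ and
$w'(a,x)=w(b,\pi(x))$. Some entry increases within $\{-2,0,2\}$, so a sign
changes and $a$ is the unique winner of $w'$. Apply to $w'$ the permutation
that swaps $a$ and $b$ and acts as $\pi$ elsewhere. By neutrality $b$ wins the
resulting matrix. But that matrix has the same rows for $a$ and $b$ as $w'$,
which contradicts independence.

\emph{Case (D3).} If $b$ beats everyone that $a$ beats, then (D1) holds.
Otherwise let $u$ be the exception; $b$ ties $u$. Let $Z$ be the set of
candidates other than $a$ that $b$ beats, and let $h_1,\ldots,h_j$, $j\geq0$,
be the candidates outside $Z\cup\{a,b,u\}$. Raise the row of $a$ until $a$
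beats all of $Z$ by $2$ and ties every $h_i$. Then $a$ wins the resulting
matrix $w'$.

Now consider another simple election over $C$. In it each member of the cycle
$b,a,u,h_1,\ldots,h_j$ beats the next, the last beats $b$, all members of the
cycle beat all of $Z$, and all other contests are tied. By case (D1), no member
of $Z$ wins. So some member of the cycle wins, and by neutrality all of them
do. Raise the margin of $b$ against its predecessor on the cycle from $-2$ to
$0$. Then $b$ is the unique winner, and the rows of $a$ and $b$ are those of
$w'$. By independence $a$ does not win $w'$, a contradiction.
\end{proof}

Theorem~\ref{t:force} therefore follows from the next result.

\begin{theorem}\label{t:dom}
Every election system that respects domination is resistant to all eleven
constructive types of control, in both winner models.
\end{theorem}

All the reductions start from one promise problem. Its gap lets us avoid ties,
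about which domination says nothing.

\subsubsection*{Gap Packing}
\begin{description}
\item[Given:] A set $X$, a family $\calS$ of four-element subsets of $X$, and
an integer $k$ with $20\leq k<\|X\|$.
\item[Positive instances:] Some $Y\subseteq X$ with $\|Y\|=k$ has
$\|Y\cap S\|\leq1$ for all $S\in\calS$. We call $Y$ a \emph{packing}.
\item[Negative instances:] Every $Y\subseteq X$ with $\|Y\|\geq k/2$ contains
some $S\in\calS$.
\end{description}

\begin{lemma}\label{l:gap}
For every language in $\np$, some polynomial-time function maps its members to
positive instances and its nonmembers to negative instances of Gap Packing.
\end{lemma}

\begin{proof}
Zuckerman~\cite{zuckerman}, derandomizing a result of H{\aa}stad~\cite{hastad},
proved that for every $\varepsilon>0$ it is NP-hard to distinguish $N$-vertex
graphs with independence number at least $N^{1-\varepsilon}$ from those with
independence number at most $N^{\varepsilon}$. Take $\varepsilon=1/5$. Let $X$
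be the vertex set, let $\calS$ be the family of $4$-cliques, and let
$k=\lceil N^{4/5}\rceil$. An independent set of size $k$ is a packing. If the
independence number is $\alpha\leq N^{1/5}$, then by the Erd\H{o}s--Szekeres
bound~\cite{es} every $\binom{\alpha+3}{3}$ vertices contain a $4$-clique. For
large $N$ this number is at most $k/2$, and $20\leq k<N$. Smaller graphs are
solved directly and mapped to fixed instances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dom}]
Let $(X,\calS,k)$ be an instance of Gap Packing and let $D=\|X\|-k$. For each
type we construct, in polynomial time, an instance in which the chair can make
$p$ the unique winner if $(X,\calS,k)$ is positive, and cannot make $p$ a
winner if it is negative. This proves NP-hardness in both winner models. Note
that if all candidates but one are dominated, then that one is the unique
winner. For candidate control we use simple elections built by McGarvey's
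method, and all contests that we do not mention are tied.

\medskip\noindent\textbf{Adding candidates.}
There are three groups of candidates. The \emph{rivals} are $p$, $f$, and $g_S$
for $S\in\calS$. The \emph{counters} are the members of $X$ together with
$z_1,z_2,y_1,\ldots,y_{k-1}$. The margins of rivals against counters are as
follows.
\[
\begin{array}{c|ccc}
 & x\in X & z_i & y_i\\ \hline
p & 0 & 2 & -2\\
f & -2 & 2 & 0\\
g_S & 2\text{ if }x\in S,\text{ otherwise }0 & 0 & -2
\end{array}
\]
Let $N$ be the number of rivals and counters. The third group is a set $T$ of
$2N+1$ candidates arranged in a circle, each beating the next $N$. Every rival
beats all of $T$, and every member of $T$ beats all counters. The spoilers are
the members of $X$. For the limited type, the limit is $\|X\|$.

Suppose the chair adds a packing $Y$. We use (D2) throughout, naming only the
pairs that $\pi$ swaps. Candidate $p$ dominates $g_S$: swap $z_1$ with the
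member of $Y\cap S$, if there is one. It dominates $f$: swap the $y_i$ with
$k-1$ of the $k$ members of $Y$. It dominates each $t\in T$: swap the counters
present with distinct members of $T$ that beat $t$. Finally, any $t\in T$
dominates each counter: swap the rivals with distinct members of $T$ that $t$
beats. So $p$ is the unique winner.

Suppose the instance is negative and the chair adds any $Y\subseteq X$. If
$\|Y\|\leq k-2$, then $f$ dominates $p$: swap the members of $Y$ with distinct
$y_i$, and note that a remaining $y_i$ gives a strict inequality. Otherwise $Y$
contains some $S\in\calS$, and $g_S$ dominates $p$: swap $z_1,z_2$ with two of
the four members of $S$.

\medskip\noindent\textbf{Deleting candidates.}
The candidate set $I$ consists of $p$, $z_1$, $z_2$, the members of $X$, and
$D+2$ \emph{guards} for each $S\in\calS$. Candidate $p$ beats $z_1$ and $z_2$,
and each guard for $S$ beats the members of $S$. The limit is $D$.

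For a packing $Y$, let $I_Y=I-(X-Y)$. In $I_Y$, candidate $p$ is undefeated and
wins two contests, and everyone else wins at most one. By~\eqref{e:wins}, $p$
is the unique winner. If the instance is negative, then any set that omits at
most $D+1$ members of $I$ retains at least $k-1$ members of $X$. So it contains
some $S\in\calS$ and a guard for $S$. That guard is undefeated and wins four
contests, so it dominates $p$.

\medskip\noindent\textbf{Partition and run-off partition of candidates.}
Add to $I$ two candidates $b,u$ and a set $H$ of $D+1$ candidates. Let $b$ beat
all of $I$, let $p$ beat $u$, and let $u$ beat all of $H$. By (D3), in any
round that includes $b$, all participating members of $I$ are dominated.

For a packing $Y$, take $C_1=\{b,u\}\cup H\cup(X-Y)$ and $C_2=I_Y$. In $C_1$,
candidate $u$ is undefeated and wins $D+1$ contests, $b$ wins $D$, and the
others win none. So $u$ is the unique winner of $C_1$, and we saw that $p$ is
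the unique winner of $C_2$. Under TE and TP alike, the final round is over
$I_Y\cup\{u\}$ or $\{p,u\}$, and $p$ wins it uniquely by~\eqref{e:wins}.

Suppose the instance is negative and yet $p$ is a final winner. Let $A$ be the
part containing $p$ and $B$ the other part. Then $p$ wins a round whose
candidates include all of $A$, namely the final round if $A$ skips the first
round and the subelection on $A$ otherwise. That round cannot include $b$, so
$b\in B$. If $\|B\cap I\|\leq D+1$, then the round includes an undefeated guard
who wins four contests, while $p$ wins at most three. This is impossible, so
$\|B\cap I\|\geq D+2$. Then $b$ dominates everyone else in $B$, by (D3)
and~\eqref{e:wins}. So $b$ reaches the final round under both TE and TP and
dominates $p$ there, a contradiction.

\medskip\noindent\textbf{Votes for the voter control types.}
The candidates are $u$, then $g_S$ for $S\in\calS$, then $b$, and then $p$,
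listed in this order. We specify a vote by giving a sign to each candidate
other than $p$. A candidate with sign $+1$ is ranked above all later candidates
on the list, and one with sign $-1$ is ranked below them all. For a list $U$ of
votes, let $s_c=s_c(U)$ be the sum of the signs of $c$. Then $w(c,c')=s_c$
whenever $c'$ is later than $c$. We need two facts, both instances of (D1).
\begin{description}
\item[(V1)] If $s_c>0$ and $s_c\geq-s_{c'}$ for all later $c'\neq p$, then $c$
dominates $p$.
\item[(V2)] Suppose $s_{c'}<0$ for all $c'$ earlier than $c$. Suppose also that
$c=p$, or that $s_c>0$ and $s_c\geq|s_{c'}|$ for all later $c'\neq p$. Then $c$
dominates everyone else.
\end{description}
For (V1), $c$ and $p$ have equal margins against earlier candidates, and they
have margins $s_c$ and $-s_{c'}$ against a later $c'$. For (V2), note that $c$
beats everyone, and that $c$ and $a$ have equal margins against candidates
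earlier than both. The remaining margins of $a$ are negative if $a$ is earlier
than $c$, and are at most $s_c$ if $a$ is later.

We write a vote as a triple giving the sign of $u$, the signs of the $g_S$, and
the sign of $b$. A middle entry $[x]$ means that $g_S$ has sign $+1$ exactly if
$x\in S$.

\medskip\noindent\textbf{Adding voters.}
The registered votes are $k-2$ copies of $(-,+,+)$ and one copy of $(-,-,+)$.
The chair may add at most $k$ of the votes $(-,[x],-)$, $x\in X$. After the
votes for $Y\subseteq X$ are added, we have $s_u<0$,
\[
s_{g_S}=2\|Y\cap S\|+k-\|Y\|-3,\qquad\text{and}\qquad s_b=k-1-\|Y\|.
\]
If $Y$ is a packing, all sums are negative and $p$ wins uniquely by (V2). Let
the instance be negative. If $\|Y\|\leq k-2$, then $b$ dominates $p$ by (V1).
Otherwise $Y$ contains some $S\in\calS$. Then $s_{g_S}\geq5$ and all later sums
are at least $-3$, so $g_S$ dominates $p$ by (V1).

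\medskip\noindent\textbf{Deleting voters and partition of voters.}
We use the following votes.
\[
\begin{array}{l|c|c}
\text{kind} & \text{signs} & \text{number}\\ \hline
\text{element} & (-,[x],+) & \text{one for each }x\in X\\
1 & (-,+,-) & k-1\\
2 & (-,-,-) & 2\\
3 & (+,+,-) & D\\
4 & (+,-,+) & 10
\end{array}
\]
If a sublist $U$ has $e\leq2$ votes of kind 2 and its element votes are those
for $Y$, then
\begin{equation}\label{e:sums}
s_{g_S}(U)=2\|Y\cap S\|-s_b(U)-2e.
\end{equation}

\begin{claim}\label{c:half}
If the instance is negative and $U$ has at least $k/2$ element votes, then $p$
is dominated in $U$.
\end{claim}

Indeed, if $s_b>0$ then $b$ dominates $p$. Otherwise choose $S\in\calS$ with
$S\subseteq Y$. By~\eqref{e:sums}, $s_{g_S}\geq4-s_b\geq4$, and
$s_{g_{S'}}\geq-4$ for every $S'$. So $g_S$ dominates $p$ by (V1), which proves
the claim.

For a packing $Y$, let $U_Y$ consist of the element votes for $Y$ and all votes
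of kinds 1 and 2. In $U_Y$ we have $s_u=-2k-1$, $s_b=-1$, and $s_{g_S}\leq-1$.
So $p$ is its unique winner.

For deleting voters, the electorate consists of all element votes and all votes
of kinds 1 and 2, and the limit is $D$. In a positive instance the chair can
reach $U_Y$. In a negative instance at least $k$ element votes remain, and
Claim~\ref{c:half} applies.

For partition of voters, $V$ consists of all votes in the table. Then
$s_b(V)=9$ and $s_u(V)=9-2k<0$. For a packing $Y$, take $V_1=U_Y$. In the other
part, $s_u=s_b=10$ and $-10\leq s_{g_S}\leq-2$, so $u$ wins it uniquely by
(V2). The final round is between $p$ and $u$, and $p$ dominates $u$ there.

Suppose the instance is negative and yet $p$ is a final winner. Then $p$ wins
some part, say $V_1$. So $s_b(V_1)\leq0$ by (V1), and $V_1$ has fewer than
$k/2$ element votes by Claim~\ref{c:half}. The latter gives
$s_u(V_1)>-k/2-(k+1)$. Therefore
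\[
s_u(V_2)<10-k/2\leq0,\qquad s_b(V_2)\geq9,\qquad s_{g_S}(V_2)\leq8-9<0.
\]
By (V2), $b$ is the unique winner of $V_2$, and so it survives under both TE
and TP. But $b$ is adjacent to $p$ in every vote and beats $p$ in $V$. So $b$
dominates $p$ in the final round, a contradiction.

\medskip
It remains to show susceptibility. Take a positive instance with
$\calS\neq\emptyset$ and $\|X\|\geq k+2$. In each construction $p$ is dominated
in the uncontrolled election: by $f$ in the first, by a guard in the second,
and by $b$ in the others. Yet control makes $p$ the unique winner.
\end{proof}

Many familiar systems satisfy the hypotheses of Theorem~\ref{t:force}. This is
immediate for any system that maximizes $\sum_{x\neq a}\psi(w(a,x))$, where
$\psi$ is nondecreasing, $\psi(-2)<\psi(0)<\psi(2)$, and $\psi(-1)<\psi(1)$.
Examples are Borda and Copeland$^\alpha$ with $0<\alpha<1$, which awards $1$
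for a victory and $\alpha$ for a tie. It is just as immediate for leximin,
which compares increasingly sorted rows lexicographically. Black's system
elects the Condorcet winner if there is one and the Borda winners otherwise. It
is positively responsive, and it satisfies independence because a candidate's
row determines both its Borda score and whether it is a Condorcet winner.
Finally, discarding some but not all winners preserves respect for domination.

\begin{corollary}\label{c:examples}
Borda, Black, leximin, and Copeland$^\alpha$ with $0<\alpha<1$ are resistant to
all eleven constructive types in both winner models. So is every voiced system
obtained from one of them by breaking ties in any way.
\end{corollary}

Weak responsiveness cannot be replaced by monotonicity in
Theorem~\ref{t:force} unless $\p=\np$. Maximin is monotone and satisfies the
other hypotheses, but its constructive control by deleting candidates is in
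$\p$~\cite{multimode}. Also, unless $\p=\np$, at least nine of the destructive
types are not forced. The seven candidate types are easy for
Copeland~\cite{llull}, and adding and deleting voters are easy for Borda by
Theorem~\ref{t:forbid}.

\subsection{Axioms That Permit Full Resistance}\label{ss:permit}

\begin{theorem}\label{t:permit}
The admissible systems $\Epair$ and $\Emaj$ are fully resistant in both winner
models, and both satisfy axioms 1--7. In addition, $\Epair$ satisfies
pairwiseness, independence, and participation, and $\Emaj$ satisfies majority
and mutual majority.
\end{theorem}

We first check the axioms.

\begin{proposition}\label{p:axioms}
Both systems satisfy the axioms claimed in Theorem~\ref{t:permit}, and both
respect domination.
\end{proposition}

\begin{proof}
Every $\Epair$ winner has the largest Borda score, and that score is
nonnegative. This gives Pareto, the Condorcet loser criterion, and respect for
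domination. A promotion raises the Borda score of the promoted candidate and of
nobody else, which gives positive responsiveness and monotonicity. The bonus
depends only on the candidate's own row and is unchanged when that row is
scaled. This gives homogeneity, cancellation, pairwiseness, and independence.

Reversal negates all Borda scores. So if $\|C\|\geq2$ and someone wins both
before and after reversal, then all Borda scores are zero. Then all bonuses are
zero and everyone wins, which gives reversal symmetry. For participation, let
$a$ win before a voter joins and let $c$ win afterward. The difference
$\beta(c)-\beta(a)$ passes from nonpositive to nonnegative, so the voter does
not prefer $a$ to $c$.

Now consider $\Emaj$, and write $M=M(C,V)$. Mutual majority, majority, and
homogeneity are clear. Suppose that $b$ dominates $a\in M$, or that $V$ is
nonempty and all voters prefer $b$ to $a\in M$. Then $w(b,a)\geq0$, so
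$b\in M$, and $\beta(b)>\beta(a)$, so $a$ does not win. If $M=C$, then $\Emaj$
agrees with $\Epair$ on the election and on its reversal. If $M\neq C$, then
some margin is nonzero, $M$ contains no Condorcet loser, and $C-M$ is a
majority set of the reversed election. Cancellation, the Condorcet loser
criterion, and reversal symmetry follow.

Finally, let a winner $a$ be promoted. Just one top segment of one vote changes
as a set, from a set without $a$ to a set with $a$. The former was not a
majority set, since $a\in M$. So the new smallest majority set contains $a$ and
is contained in $M$. Within it, $a$ now has the strictly largest Borda score.
This gives positive responsiveness and monotonicity.
\end{proof}

By Theorem~\ref{t:dom}, both systems resist all constructive types. The next
two lemmas handle the destructive types and so complete the proof of
Theorem~\ref{t:permit}. Both reduce from satisfiability. Given a formula
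$\varphi$ whose variables are among the first $n$, where $n\geq1$ is
polynomially bounded, we let $J$ be the set of positions of $1$s in its
encoding. Note that $1\in J$.

\begin{lemma}\label{l:dcand}
Both systems are resistant to the seven destructive types of candidate control,
in both winner models.
\end{lemma}

\begin{proof}
The candidates are $p$, $q$, $c_j$ for $j\in J$, and $d_1,\ldots,d_n$. Let
$\delta=2\|J\|$ and set
\[
w(p,q)=\delta,\quad w(q,c_j)=4j\delta,\quad w(p,c_j)=4j\delta-4,\quad
w(p,d_i)=w(q,d_i)=(4i+2)\delta.
\]
All other contests are tied. Realize these margins with $N$ votes by McGarvey's
method. Then add $N$ copies each of a vote $p>q>\cdots$, a vote $\cdots>p>q$,
and the reverses of these two. The margins do not change.

Call a candidate set \emph{good} if it contains $p$, $q$, and all the $c_j$,
and if $\varphi$ is satisfied by making variable $i$ true exactly when $d_i$ is
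in the set. We claim that under both systems, $q$ is the unique winner of each
good set, and $p$ is the unique winner of each other set containing $p$.

Let $C'$ contain $p$. Then $p$ is its Condorcet winner, and each $c_j$ or $d_i$
in $C'$ has a negative Borda score. If $q\in C'$, then $\beta(p)-\beta(q)$ is
four times the number of $c_j$ missing from $C'$. If none is missing, then $p$
has bonus $1$, while $q$ has bonus $2$ if $C'$ is good and $0$ otherwise. This
proves the claim for $\Epair$.

For $\Emaj$, the Condorcet winner $p$ always lies in $M(C',V)$. So it suffices
to show that $q\in M(C',V)$ when $C'$ is good. A set containing $p$ but not $q$
is a top segment of neither of the reversed kinds of added votes. It is a top
segment of at most one of the other two kinds, since $\{p\}\neq C'-\{q\}$. So
it is a top segment of at most $2N$ of the $5N$ votes and is not a majority
set.

If $\varphi$ is unsatisfiable, then $p$ wins uniquely every round it enters,
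and no candidate control succeeds. If $\varphi$ is satisfiable, then a good set
exists. The chair can reach it by adding candidates, with spoilers
$d_1,\ldots,d_n$ and limit $n$, or by deleting at most $n$ candidates. For the
four partition types the chair takes it as $C_1$. In each case $p$ is not a
winner. A satisfiable formula that is false under both constant assignments
shows susceptibility.
\end{proof}

\begin{lemma}\label{l:dvoter}
Both systems are resistant to the four destructive types of voter control, in
both winner models.
\end{lemma}

The idea is the same, but more care is needed to stop the chair from altering
the encoded formula. We defer the proof to Appendix~\ref{a:defer}, and now
finish the classification.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose that $\calA$ violates one of the three conditions. Mutual majority
implies majority, and independence implies pairwiseness. So by
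Theorem~\ref{t:forbid}, every admissible system satisfying $\calA$ has a
control problem in $\p$. Since $\p\neq\np$, it is not fully resistant.

Suppose that $\calA$ meets the three conditions. If it contains majority or
mutual majority, then it consists of axioms from 1--9, and $\Emaj$ satisfies
it. Otherwise it consists of axioms from 1--7, 10, and 11, and $\Epair$
satisfies it. Both systems are fully resistant by Theorem~\ref{t:permit}.
\end{proof}

Since $\Epair$ satisfies participation, the same proof gives the following.

\begin{corollary}\label{c:participation}
Assume $\p\neq\np$, and let $\calA$ be a subset of the thirteen axioms that
contains neither majority nor mutual majority. Some fully resistant admissible
system satisfies $\calA$ and participation if and only if $\calA$ contains
neither the Condorcet criterion nor reinforcement.
\end{corollary}

\section{Conclusions}

Assuming $\p\neq\np$, Arrow-like theorems for control do exist for admissible
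systems, and within our list of thirteen axioms there are exactly three
obstructions. Each concerns destructive control. For constructive control the
situation is reversed: a voiced, neutral, weakly responsive system satisfying
independence cannot avoid being resistant.

We leave three questions open. Is full resistance compatible with majority and
participation together? How does the classification change when independence of
clones is added to the list? And do the axioms of Theorem~\ref{t:force} force
resistance to destructive control by partition of voters?

\appendix
\section{Deferred Proof from Section~\ref{ss:permit}}\label{a:defer}

\begin{proof}[Proof of Lemma~\ref{l:dvoter}]
By allowing unused variables, we may assume that $n$ is even and $n\geq6$. The
\emph{main} candidates are $p$, $q$, $r$, and the \emph{counters} $c_j$
($j\in J$) and $d_1,\ldots,d_n$. Let $m\geq10$ be the number of main
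candidates. For a vote $v$, let $\ell_x(v)$ be the position of $p$ minus the
position of $x$. It is positive when $x$ is above $p$. For a list $U$, let
$\ell_x(U)=\sum_{v\in U}\ell_x(v)$. Then $\beta(x)-\beta(p)=2\ell_x(U)$ in the
election with votes $U$. We write $+$ for joining lists.

\medskip\noindent\textbf{The fixed votes $F$.}
Treat $p$ and $q$ as a single candidate, and leave out $r$. By McGarvey's
method, build votes in which this candidate beats $c_j$ by $(4j-1)n$ and beats
$d_i$ by $(4i+1)n+2$, and the counters tie each other. Add pairs of mutually
reversed votes until the number of votes is at least $2n$ and is congruent to
$4$ modulo $n$. Now expand the single candidate into $p>q$ or $q>p$, using the
first order $2n$ more times than the second. Put $r$ last in every vote. Call
the result $F$.

We have $\ell_q(F)=-2n$. For a counter $x$, comparing rows gives
\[
\beta(p)-\beta(x)\geq6n+5n+3n(m-4)=n(3m-1).
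\]
The three terms come from the contest between $p$ and $x$, their contests with
$q$, and their contests with the other counters. Since $r$ is below every
counter, it follows that
\begin{equation}\label{e:behind}
\ell_x(F)\leq-nm-m\qquad\text{for every main candidate }x\notin\{p,q\}.
\end{equation}

\medskip\noindent\textbf{The selectable votes $L$.}
The list $L$ has $2n$ votes. There are $n$ copies of $q>r>p>\cdots$, and for
each $i$ there is one vote $v_i$ of the form $d_i>q>r>p>\cdots$. Each has
$\ell_q=2$ and $\ell_r=1$. A sublist $L'$ of exactly $n$ votes
\emph{represents} the assignment that makes variable $i$ true exactly if
$v_i\in L'$. Every assignment is represented.

\medskip\noindent\textbf{Tags.}
In each instance below, we give every vote a new candidate, its \emph{tag}. The
tag is first in that vote and is below all main candidates in every other vote.
Tags do not change $\ell_x$ for main candidates $x$. For any tag $t$, main
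candidate $x$, and sublist $U$, we have $\ell_t(U)\leq\ell_x(U)+m$.

Tags let us treat both systems together. Suppose a main candidate is the unique
$\Epair$ winner for a sublist $U$, with all candidates present. Then
$\|U\|\geq2$, so any majority of $U$ has at least two voters. A nonempty set
that is a top segment of two votes contains both their tags, and hence contains
all main candidates. So all main candidates lie in the smallest majority set,
and the same candidate is the unique $\Emaj$ winner.

\begin{claim}\label{c:read}
Let $L'$ be a sublist of $L$ with $n$ votes. Let $U$ have the same margins among
main candidates as $F+L'$, and let $\|U\|\equiv4\pmod n$. Under both systems,
the unique winner for $U$ is $q$ if $L'$ represents a satisfying assignment of
$\varphi$, and is $p$ otherwise.
\end{claim}

To prove the claim, note that $\ell_q(U)=0$. By~\eqref{e:behind}, every main
$x\notin\{p,q\}$ has $\ell_x(U)<-m$, and so every tag has $\ell_t(U)<0$. Thus
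exactly $p$ and $q$ have the largest Borda score. We have $w(p,q)=n$ and
$w(q,c_j)=4jn$. The margin $w(q,d_i)$ is $(4i+2)n$ if $v_i\in L'$ and is
$(4i+2)n+2$ otherwise. The margins of $q$ against $r$ and the tags are positive
and congruent to $4$ or $2$ modulo $n$, so they are not multiples of $n$.
Therefore $N(q)$ encodes exactly $\varphi$ and the represented assignment.
Candidate $p$ has the same margins as $q$ against counters and tags, and
$w(p,r)=\|F\|-n>0$. So $p$ is the Condorcet winner and has bonus $1$, while $q$
has bonus $2$ or $0$ according as the assignment satisfies $\varphi$ or not.
This proves the claim.

\medskip\noindent\textbf{Adding voters.}
The registered votes are $F$, and the chair may add at most $n$ votes from $L$.
If fewer than $n$ are added, then $\ell_q<0$, and by~\eqref{e:behind} $p$ has
the strictly largest Borda score. If exactly $n$ are added,
Claim~\ref{c:read} applies. So the chair can make $p$ lose if $\varphi$ is
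satisfiable, and otherwise $p$ remains the unique winner.

\medskip\noindent\textbf{Deleting voters.}
Let $L^{\mathrm{rev}}$ consist of the votes of $L$ with the order of the main
candidates reversed. The electorate is $F+L+L^{\mathrm{rev}}$ and the limit is
$n$. Its margins among main candidates are those of $F$. By~\eqref{e:behind},
after at most $n$ deletions we have $\ell_x<-m$ for every main
$x\notin\{p,q\}$, so only $q$ can catch up with $p$. Deleting a vote of
$L^{\mathrm{rev}}$ raises $\ell_q$ by $2$, and deleting any other vote raises
it by at most $1$. So $p$ wins uniquely unless exactly $n$ votes of
$L^{\mathrm{rev}}$ are deleted. In that case $\|F\|+3n$ votes remain, and
Claim~\ref{c:read} applies with $L'$ the reverses of the deleted votes. The
conclusion is the same as for adding voters.

\medskip\noindent\textbf{Partition of voters.}
Let $K=m(\|F\|+2n+2)$. Let $G$ consist of
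\begin{itemize}
\item $K$ votes $r>p>\cdots>q$,
\item $K+n-2$ votes $p>r>\cdots>q$, and
\item one vote $p>c_1>r>\cdots>q$.
\end{itemize}
Then $\ell_r(G)=-n$. The electorate is $V=F+L+G$.

First, $p$ is the unique winner of every final round that it enters. Indeed,
restrict the votes to any candidate set containing $p$. A candidate
$x\notin\{p,r\}$ has $\ell_x(v)\leq m$ in every vote and is below $p$ in all
but at most one vote of $G$. So $\ell_x(V)<0$ by the choice of $K$. If $r$ is
present, then $\ell_r(V)\leq-\|F\|+2n+(1-n)<0$. Thus $p$ always has the
strictly largest Borda score. Applied to two-candidate sets, this shows that
$p$ is a Condorcet winner. So $p$ lies in the smallest majority set, and it
wins uniquely under both systems.

Now suppose that $p$ is the unique winner of neither part of a partition
$(V_1,V_2)$. Then there are $x,y\neq p$ with $\ell_x(V_1)\geq0$ and
$\ell_y(V_2)\geq0$. Hence
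\[
\Sigma(x,y):=\sum_{v\in V}\max\{\ell_x(v),\ell_y(v)\}\geq0.
\]
If neither $x$ nor $y$ is $r$, then both are below $p$ in all but at most two
votes of $G$, and $\Sigma(x,y)\leq K-(\|G\|-2)<0$. Also
$\Sigma(r,r)=\ell_r(V)<0$. For a counter $c$, summing over $F$, $L$, and $G$ in
turn gives
\[
\Sigma(c,r)\leq(-nm-m)+(2n+2)+(1-n)<-m.
\]
For a tag $t$, this gives $\Sigma(t,r)\leq\Sigma(c,r)+m<0$. So
$\{x,y\}=\{q,r\}$, and by symmetry we may assume $x=q$ and $y=r$.

Each vote of $F$ has $\ell_q>2\ell_r$, each vote of $L$ has
$\ell_q=2\ell_r=2$, and each vote of $G$ has $\ell_q<2\ell_r$. Therefore
\[
0\leq\ell_q(V_1)+2\ell_r(V_2)\leq\ell_q(F)+4n+2\ell_r(G)=0.
\]
Equality forces all of $F$ into $V_1$, all of $G$ into $V_2$, and
$\ell_q(V_1)=0$. So $V_1=F+L'$ for a sublist $L'$ of $L$ with $n$ votes. By
Claim~\ref{c:read}, $\varphi$ is satisfiable. Thus if $\varphi$ is
unsatisfiable, $p$ wins some part uniquely, survives under both TE and TP, and
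wins the final round uniquely.

Conversely, let $L'$ represent a satisfying assignment and take $V_1=F+L'$.
Then $q$ is the unique winner of $V_1$. In $V_2$ we have $\ell_r=0$, and
$\ell_x<0$ for all $x\notin\{p,r\}$ by the choice of $K$. There $w(r,p)=1$, and
both $p$ and $r$ beat everyone else by more than $4$. So $r$ is the Condorcet
winner of $V_2$. Candidate $p$ is not marked there, because it beats nobody by
exactly $4$. Hence $r$ is the unique winner of $V_2$, and $p$ does not reach
the final round.

In all these constructions $p$ is the unique winner of the uncontrolled
election, so any satisfiable formula shows susceptibility.
\end{proof}

\end{document}
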